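\documentclass[a4paper,11pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,enumitem,booktabs}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assu}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\SMF}{\mathrm{SMF}}
\newcommand{\Test}{\mathrm{Test}}

\title{Three future memory states are necessary and sufficient\\ for logarithmic regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The short memory in the future (SMF) policy of Cohen and Parmentier keeps the exact belief state of a POMDP, but chooses each action as if all later decisions were memoryless.
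We ask whether such a policy can learn, since learning means paying for information that it expects to forget.
We answer for a weakly communicating MDP drawn from a finite set of models, as a function of the number $m$ of memory states allowed in the lookahead.
Let $H$ be the effective horizon, and let the lookahead be long enough.
The regret can be linear in $H$ for $m=1$. It is $O(H^\alpha)$ for some $\alpha<1$ when $m=2$, and $O(\log H)$ when $m=3$, whatever the number of models.
A POMDP with four states attains the three rates, and every $\alpha$ in $(0,1)$ occurs.
On bandits with at least three arms whose observation shows the last arm pulled, the original SMF policy already has logarithmic regret.
In particular, adding a dominated arm that is never pulled can lower its regret from polynomial to logarithmic.
\end{abstract}

\section{Introduction}

A decision maker who does not know the dynamics of a system has to learn them while controlling it.
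With finitely many candidate models, this is a \emph{partially observed Markov decision process} (POMDP), also called a multi-model MDP \citep{Steimle2021}.
A model $\vartheta$ is drawn once from a prior and remains hidden.
At each time $t$, the decision maker sees a state $X_t$, applies a control $U_t$ and earns $r_\vartheta(X_t,U_t)$. The next state is drawn from $p_\vartheta(\cdot|X_t,U_t)$.
The problem is
\begin{equation}\label{pb:main}
\max_\pi\ \E_\pi\Big[\sum_{t=0}^\infty\gamma^t r_\vartheta(X_t,U_t)\Big],
\end{equation}
where $\pi$ ranges over history-dependent policies.
The \emph{regret} of a policy is its loss with respect to a decision maker who knows $\vartheta$.
We study its growth with the effective horizon $H=1/(1-\gamma)$.
Logarithmic regret is the classical benchmark, attained by rules designed to explore \citep{Lai1985,Agrawal1989,Graves1997}.
Rules that ignore the value of information can instead settle on a wrong model \citep{Borkar1979}.

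\citet{Cohen2022} proposed a heuristic for general POMDPs, the \emph{short memory in the future} (SMF) policy.
At each step, it computes by mixed integer linear programming (MILP) the best time-dependent memoryless policy from the current belief, and applies its first action.
They report good results on benchmark instances and give computable upper bounds on the optimal value, but no a priori guarantee.
The classical guarantee for schemes of this kind, such as open-loop feedback control, is that replanning does no worse than executing the first plan \citep{Bertsekas2005}.
It says little about Problem~\eqref{pb:main}, because memoryless policies can all have linear regret there \citep{Su2023}.
A fixed number of memory states does not repair this.
Identifying one of $K$ hypotheses takes $K+1$ states in general, even with a clock \citep{Koplowitz1975}, and \citet{Kutay2026} give lower bounds on the loss of finite-memory controllers in POMDPs.

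These results concern the memory that a controller actually has.
The SMF policy has a perfect memory of the past, and is only limited in the memory it \emph{plans} to have.
This raises a different question: how much future memory does it need in order to learn?
We let the lookahead use $m$ memory states, so that $m=1$ is the original policy.
For a long enough rolling horizon, we prove the following upper bounds.
\begin{enumerate}
\item On every finite family of distinguishable weakly communicating models, the regret is $O(\log H)$ for $m\geq3$. For $m=2$, it is $O(H^\alpha)$ for some $\alpha<1$ that depends on the instance.
\item On bandits with at least three arms whose observation shows the last arm, the regret is $O(\log H)$ already for $m=1$. With rolling horizon $T$, it is $O(\log H+H/T)$.
\end{enumerate}
We then determine the exact order of the regret on small instances, which shows that these bounds are sharp.
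\begin{enumerate}[resume]
\item For each $\alpha$ in $(0,1)$, there is a POMDP with four states on which the regret has order $H$, $H^\alpha$ and $\log H$ for $m=1$, $2$ and $3$. For $m=3$, the policy is within an additive constant of the optimum of~\eqref{pb:main}.
\item With two arms and the last arm shown, the original SMF policy can have regret of order $H^\alpha$. Adding a third arm, which is dominated and never pulled, makes the regret logarithmic.
\end{enumerate}
We are not aware of earlier regret bounds for the SMF policy.
Our plans use tests on runs of growing length, an idea due to \citet{Cover1968,Cover1969}. Counting the informative steps separately follows the explore-or-exploit argument of \citet{Kearns2002}.
The new point is that the lookahead never has to identify the model.
It only has to find something better than ceasing to learn, and three states suffice for this.

Section~\ref{sec:policy} defines the policy.
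Section~\ref{sec:regret} gives the general regret bound, Section~\ref{sec:bandits} treats bandits, and Section~\ref{sec:tight} presents the tight instances.
The proofs are gathered in Appendix~\ref{app:proofs}.

\section{SMF policy with $m$ future memory states}\label{sec:policy}

An \emph{instance} consists of finite sets $\Theta$, $\X$ and $\U$ with $K=|\Theta|\geq2$, transition kernels $p_\theta(x'|x,u)$ and rewards $r_\theta(x,u)$ in $[0,1]$.
The associated POMDP has state $(\theta,x)$ and observation $x$. Rewards are observed only insofar as they are encoded in $x$.
We denote by $b_t$ the posterior distribution of $\vartheta$ at time $t$, and by $\PP_\theta$ the probability given $\vartheta=\theta$.
A belief in subscript indicates an average, as in $r_b=\sum_\theta b(\theta)r_\theta$.
We write $p_\theta f(x,u)=\sum_{x'}p_\theta(x'|x,u)f(x')$.
Models \emph{agree} at $(x,u)$ if they have the same distribution $p_\theta(\cdot|x,u)$.

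We assume $H\geq2$. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend on the instance, but not on $\gamma$, $m$, the rolling horizon, the prior $b_0$ or the initial state $x_0$.

\begin{assu}\label{as:main}
For each $\theta$, let $\X_\theta$ be the set of states that can be reached from every state in model $\theta$.
\begin{enumerate}[label=(\roman*),nosep]
\item In model $\theta$, the states outside $\X_\theta$ are transient under every randomized stationary policy.
\item Each model $\theta'\neq\theta$ disagrees with $\theta$ at some pair of $\X_\theta\times\U$.
\end{enumerate}
\end{assu}

Condition (i) says that each model is weakly communicating. The set $\X_\theta$ is then nonempty and closed under all controls.
Condition (ii) says that the models can be told apart.
Assumption~\ref{as:main} is in force everywhere except in Proposition~\ref{prop:limits}(ii).

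\paragraph{MDP approximation.}
Let $v_\theta(x)$ be the optimal discounted value of model $\theta$.
A weakly communicating MDP has a gain $g_\theta$ and a bias $h_\theta$ such that
\begin{equation}\label{eq:acoe}
g_\theta+h_\theta(x)=\max_{u}\big(r_\theta(x,u)+p_\theta h_\theta(x,u)\big)\qquad\text{for all }x\in\X
\end{equation}
\citep[Chapters 8 and 9]{Puterman1994}.
We fix a stationary policy $\sigma_\theta$ that attains the maximum.
Summing~\eqref{eq:acoe} along trajectories with weights $\gamma^t$ gives
\begin{equation}\label{eq:span}
|v_\theta(x)-Hg_\theta|\leq C.
\end{equation}
Hence the gaps $\Delta_\theta(x,u)=v_\theta(x)-r_\theta(x,u)-\gamma p_\theta v_\theta(x,u)$ lie in $[0,D]$, for a constant $D$ that depends only on the instance.

\paragraph{Plans.}
An \emph{$m$-plan} $\delta$ is a sequence of maps $\delta_t\colon\X\times[m]\to\U\times[m]$, where $[m]=\{1,\dots,m\}$.
It starts with memory $Z_0=1$ and acts by $(U_t,Z_{t+1})=\delta_t(X_t,Z_t)$.
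Given a rolling horizon $T$, we set
\[
J^T_\theta(\delta,x)=\E_{\theta}\Big[\sum_{t=0}^T\gamma^tr_\theta(X_t,U_t)+\gamma^{T+1}v_\theta(X_{T+1})\,\Big|\,X_0=x\Big],
\qquad V^T(b,x)=\max_\delta J^T_b(\delta,x).
\]
We allow $T=\infty$, in which case there is no tail reward, $\gamma^T=0$ and $T-1=\infty$. The maximum is then attained by compactness.
The value $J^T_\theta(\delta,x)$ lies in $[0,H]$ and equals $v_\theta(x)-\E_\theta\sum_{t=0}^T\gamma^t\Delta_\theta(X_t,U_t)$. Therefore
\begin{equation}\label{eq:horizon}
V^\infty\leq V^T\leq V^{T-1}\leq V^T+D\gamma^T.
\end{equation}
A \emph{random plan} is a plan drawn at random before time $0$, independently of the system. Its expected objective is at most $V^T$.

\paragraph{The policy.}
Let $1\leq T\leq\infty$. At each time $t$, the policy $\SMF_m(T)$ computes an $m$-plan that attains $V^T(b_t,X_t)$ and applies its first control.
Our results hold for every way of breaking ties. The regret is
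\[
R_m^T=v_{b_0}(x_0)-\E_{\SMF_m(T)}\Big[\sum_{t=0}^\infty\gamma^tr_\vartheta(X_t,U_t)\Big].
\]
For $m=1$, this is the policy of \citet{Cohen2022}.
For $m>1$, it is their policy applied to the POMDP with state $(\theta,x,z)$, observation $(x,z)$ and action $(u,z')$, where $z'$ becomes the next value of $z$.
This product is standard \citep{Peshkin1999,Bovy2026}. It does not change the optimal value, and for finite $T$ their MILP applies to it as it stands.
Since the plan is discarded after one step, nothing is ever actually stored in $z$.

\section{Regret bounds for multi-model MDPs}\label{sec:regret}

A policy stops learning when it keeps to pairs $(x,u)$ at which all the plausible models agree.
In Section~\ref{sub:challenge}, we show that a small plan can improve on any such behavior, unless that behavior is already nearly optimal.
In Section~\ref{sub:bound}, we deduce the regret bound.

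\subsection{Improving a stationary behavior}\label{sub:challenge}

A \emph{stationary measure} of $\theta$ is a probability $\nu$ on $\X\times\U$ such that
\[
\sum_u\nu(x',u)=\sum_{x,u}\nu(x,u)p_\theta(x'|x,u)\qquad\text{for all }x'\in\X.
\]
These measures form a polytope, whose finite set of vertices is denoted by $\cN_\theta$.
The average reward of $\nu$ is $\nu(r_\theta)=\sum_{x,u}\nu(x,u)r_\theta(x,u)$. By~\eqref{eq:acoe}, it is at most $g_\theta$.

\begin{restatable}{prop}{Challenge}\label{prop:challenge}
There is $\alpha_0$ in $(0,1)$, depending only on the instance, with the following property.
Let $\Lambda\subseteq\Theta$, $\nu\in\bigcap_{\theta\in\Lambda}\cN_\theta$ and $\omega\in\Lambda$. Set $d=g_\omega-\nu(r_\omega)$ and
$S_\theta(n)=\E_\theta\sum_{t<n}r_\theta(X_t,U_t)-n\,\nu(r_\theta)$.
\begin{enumerate}[label=(\roman*)]
\item There is a random $3$-plan such that, for every initial state, every $n$ and every $\theta\in\Lambda\setminus\{\omega\}$,
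\[
S_\omega(n)\geq nd/2-C\qquad\text{and}\qquad S_\theta(n)\geq-C.
\]
\item For each $\varepsilon$ in $(0,1)$, there is a random $2$-plan such that, in the same range,
\[
S_\omega(n)\geq c\,\varepsilon^{\alpha_0}nd-C\log(2/\varepsilon)\qquad\text{and}\qquad S_\theta(n)\geq-\varepsilon n-C\log(2/\varepsilon).
\]
\end{enumerate}
\end{restatable}

The plan in (i) bets on the single model $\omega$.
Two memory states serve to test each of the other models in turn, and the third records that the bet has been abandoned.
A lost bet costs a constant, while a won bet pays in proportion to the horizon.
Hence the bet is profitable as soon as $d$ times the probability of $\omega$ exceeds $C/H$.
The plan in (ii) runs only one test, so it can only make false alarms rare by making true detections rare too.

\subsection{Turning the improvement into a regret bound}\label{sub:bound}

\begin{restatable}{theo}{Main}\label{theo:main}
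Let $1\leq T\leq\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $m\geq3$, then $R_m^T\leq C(\log H+H\gamma^T)$.
\item If $0<\kappa<1-\alpha_0$, then $R_2^T\leq CH(1/H+\gamma^T)^\kappa$, where $C$ also depends on $\kappa$.
\end{enumerate}
In particular, if $T\geq H\log H$, then $R_3^T\leq C\log H$ and $R_2^T\leq CH^{1-\kappa}$.
\end{restatable}

The optimal plan need not resemble the plans of Proposition~\ref{prop:challenge}, and it changes at every step. The proof only uses that its value is at least theirs.

The regret is measured against the MDP approximation, which is the weakest of the upper bounds of \citet{Cohen2022}.
Theorem~\ref{theo:main} therefore also bounds the optimality gap, and the gap certified by their linear relaxations.
Shorter rolling horizons can be used if the lookahead discounts more strongly.

\begin{coro}\label{cor:short}
Let $m\geq3$ and $2\leq T<\infty$. If the plans and their tail reward are computed with discount factor $1-(\log T)/T$, then the regret for the true discount factor $\gamma$ is at most $C(1+H/T)\log T$.
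\end{coro}

These are statements about orders of growth on a fixed instance.
The constants given by the proofs can be very large when two models are close, and we do not claim that the coefficient of $\log H$ is optimal in general.

\section{SMF policy for bandits}\label{sec:bandits}

An instance is a \emph{bandit} if $p_\theta(x'|x,u)=p_\theta(x'|u)$ and $r_\theta(x,u)=r_\theta(u)$. The controls are then called arms.
Arms may be correlated through $\theta$, and an arm may be informative without being rewarding.
For a bandit, Assumption~\ref{as:main} only requires the kernels $p_\theta$ to be distinct.
We say that \emph{the last arm is shown} if there is a map $\mathrm{arm}\colon\X\to\U$ such that $p_\theta(x|u)>0$ implies $\mathrm{arm}(x)=u$.
This is the case when the observation is the pair formed by the arm and its outcome.

\begin{restatable}{theo}{Bandit}\label{theo:bandit}
Consider a bandit. Suppose that $m\geq3$, or that the last arm is shown and $|\U|\geq3$.
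Then $R_m^T\leq C(\log H+H/T)$ for all $1\leq T\leq\infty$.
\end{restatable}

The second case covers the unmodified policy of \citet{Cohen2022}, so it is a large class of POMDPs on which future memories are provably not needed.
The reason is that a memoryless plan can store information in its choice of arm.
We do not know whether the term $H\gamma^T$ of Theorem~\ref{theo:main} can be replaced by $H/T$ beyond bandits.

\section{Tight instances}\label{sec:tight}

We first describe three small instances and give the exact order of the regret on each. We then show that replanning and weak communication are both needed.

\subsection{Instances}

Fix $p$ in $(0,1/2)$.
The bandit $I_p$ has models $\Theta=\{0,1\}$, a uniform prior and two arms. The observation is the last outcome, success or failure, and the reward of an arm is its probability of success.
The \emph{safe} arm succeeds with probability $1/2$.
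The \emph{risky} arm succeeds with probability $p$ in model $0$ and $1-p$ in model $1$.
As a POMDP, $I_p$ has four states, two observations and two actions.

The bandit $I'_p$ is the same, except that the observation also contains the last arm.
The bandit $I''_p$ is $I'_p$ with a third arm that always fails. We set
\[
\alpha=\frac{\log(1-p)}{\log p},
\]
which takes every value in $(0,1)$ as $p$ varies.

\subsection{Exact order of the regret}

\begin{restatable}{theo}{Tight}\label{theo:tight}
For all $H\geq2$ and $1\leq T\leq\infty$, the regret $R_m^T$ lies between $c$ and $C$ times the quantity in Table~\ref{tab:rates}. Moreover:
\begin{enumerate}[label=(\roman*),nosep]
\item every policy has regret at least $c\log H$ on each of the three instances;
\item on $I''_p$, the policy $\SMF_1(T)$ never pulls the third arm;
\item on $I_p$, for $m\geq3$, the value of $\SMF_m(\infty)$ is within $C$ of the optimum of Problem~\eqref{pb:main}.
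\end{enumerate}
\end{restatable}

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Instance & Future memory & Rolling horizon $T$ & $T=\infty$\\
\midrule
$I_p$ & $m=1$ & $H$ & $H$\\
$I_p$ & $m=2$ & $H/\min(T,H)^{1-\alpha}$ & $H^\alpha$\\
$I_p$ & $m\geq3$ & $\log H+H/T$ & $\log H$\\
\midrule
$I'_p$ (last arm shown) & $m=1$ & $H/\min(T,H)^{1-\alpha}$ & $H^\alpha$\\
$I''_p$ (dominated arm added) & $m=1$ & $\log H+H/T$ & $\log H$\\
\bottomrule
\end{tabular}
\caption{Order of the regret of $\SMF_m(T)$.}
\label{tab:rates}
\end{table}

The first three rows show that two states are necessary for sublinear regret, and three for logarithmic regret.
They also show that the term $H/T$ in Theorem~\ref{theo:bandit} cannot be improved.
The last two rows show that deleting a dominated action, which is harmless for an exact solver, can raise the regret of the SMF policy from $\log H$ to $H^\alpha$.
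The lookahead can use that action as a memory state, and this makes exploration look worthwhile.

\subsection{Role of replanning and of communication}

\begin{restatable}{prop}{Limits}\label{prop:limits}
Let $m\geq1$.
\begin{enumerate}[label=(\roman*),nosep]
\item There are a bandit and a prior for which every $m$-plan, executed without replanning, has regret at least $2H/9$.
\item There are an instance that is not weakly communicating and a prior for which the value of $\SMF_m(\infty)$ is at least $H/6-O(\log H)$ below the optimum of Problem~\eqref{pb:main}.
\end{enumerate}
\end{restatable}

On the bandit in (i), $\SMF_3(\infty)$ has logarithmic regret by Theorem~\ref{theo:main}.
Thus the memory that must actually be kept is unbounded over the class of instances, while the future memory stays equal to three.

\appendix

\section{Run tests and proofs}\label{app:proofs}

We first build the tests used by the plans, and then prove the results in the order in which they are stated.
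We use \emph{Abel summation} in the following form. If the weights $w_t$ are nonincreasing and summable with $w_0=1$, and if $(y_t)$ is bounded, then
$\sum_tw_ty_t=\sum_{n\geq1}(w_{n-1}-w_n)\sum_{t<n}y_t$.
Hence a bound on $\sum_{t<n}y_t$ that is affine in $n$ also holds for $\sum_tw_ty_t$, with $n$ replaced by $\sum_tw_t$.

\subsection{Run tests with two memory states}\label{app:tests}

A \emph{word} of length $l$ is a sequence $w=(x_0,u_0,x_1,\dots,u_{l-1},x_l)$. Its weight in model $\theta$ is $p_\theta(w)=\prod_{i<l}p_\theta(x_{i+1}|x_i,u_i)$. It is a \emph{loop} if $x_l=x_0$.

\begin{lem}\label{lem:loop}
For each $\theta$, there is a loop $w_\theta$ that starts in $\X_\theta$ and satisfies $p_\theta(w_\theta)>p_{\theta'}(w_\theta)$ for all $\theta'\neq\theta$.
\end{lem}

\begin{proof}
Run model $\theta$ from a state of $\X_\theta$ with independent uniform controls, and let $W_n$ be the word formed by the first $n$ steps.
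The chain is irreducible on $\X_\theta$.
By the ergodic theorem, $n^{-1}\log\big(p_\theta(W_n)/p_{\theta'}(W_n)\big)$ converges almost surely to an average of the Kullback--Leibler divergences of $p_\theta(\cdot|x,u)$ from $p_{\theta'}(\cdot|x,u)$, with positive weights on $\X_\theta\times\U$.
This limit lies in $(0,\infty]$ by Assumption~\ref{as:main}(ii).
The chain returns infinitely often to its initial state, and any late enough return gives the loop.
\end{proof}

Fix numbers $0<\bar\lambda_\theta<\lambda_\theta<1$ such that $p_\theta(w_\theta)\geq\lambda_\theta$ and $p_{\theta'}(w_\theta)\leq\bar\lambda_\theta$ for all $\theta'\neq\theta$. We define
\[
\alpha_0=\max_\theta\frac{\log\lambda_\theta}{\log\bar\lambda_\theta}\in(0,1).
\]
Let $\ell$ be the largest length of the loops $w_\theta$, and let $\ell_k=|\X|+k\ell$.

The procedure $\Test(\theta,k)$ occupies a window of times $s,\dots,s+\ell_k-1$ fixed in advance.
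Before time $0$, we draw a state $x$ uniformly in $\X$, independently for each test.
We form a word $w$ by taking a word of length less than $|\X|$ and of positive $\theta$-weight from $x$ to the first state of $w_\theta$, followed by $k$ copies of $w_\theta$.
The test applies the controls of $w$, and then a fixed control until the window ends.
It \emph{matches} if the states seen from time $s$ on are those of $w$.

The position in $w$ is given by the clock, so two memory values suffice: $1$ if there has been no mismatch since time $s$, and $2$ otherwise.
The rule at time $s$ ignores which of these two values it inherits.
Since $w$ has length less than $\ell_k$, the result is known at the last step of the window.
Conditionally on everything that precedes the test, including $X_s$,
\begin{equation}\label{eq:test}
\PP_\theta(\text{match})\geq c\lambda_\theta^k,\qquad\PP_{\theta'}(\text{match})\leq\bar\lambda_\theta^k\quad\text{for }\theta'\neq\theta.
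\end{equation}

We also need a policy that realizes a stationary measure $\nu$.
Let $\nu(x)=\sum_u\nu(x,u)$. The policy $\sigma_\nu$ plays $u$ with probability $\nu(x,u)/\nu(x)$ if $\nu(x)>0$, and plays uniformly otherwise.
It does not depend on $\theta$. A random plan implements it by drawing an independent control for each pair $(t,x)$.

\begin{lem}\label{lem:stationary}
In model $\theta$, from any state, the expected reward over $n$ steps is at least $ng_\theta-C$ under $\sigma_\theta$, and at least $n\,\nu(r_\theta)-C$ under $\sigma_\nu$ if $\nu\in\cN_\theta$.
\end{lem}

\begin{proof}
The first claim follows by summing~\eqref{eq:acoe}.
For the second, the marginal $\nu(x)$ is invariant under $\sigma_\nu$, so its support $B$ is a union of recurrent classes. By Assumption~\ref{as:main}(i), $B\subseteq\X_\theta$.
The set $B$ is a single class, since otherwise $\nu$ would be a proper mixture of its conditional laws on the classes and would not be a vertex.
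Every state has a path to $B$, and $\sigma_\nu$ follows this path with positive probability until it enters $B$.
Thus the chain has only one recurrent class.
Its Poisson equation, with gain $\nu(r_\theta)$, has a solution, and summing this equation gives the bound.
There are finitely many pairs $(\theta,\nu)$, so the constant is uniform.
\end{proof}

\subsection{Proofs of Section~\ref{sec:regret}}

\Challenge*

\begin{proof}
(i) If $d=0$, the policy $\sigma_\nu$ works by Lemma~\ref{lem:stationary}. Suppose that $d>0$.
For $j\geq1$, let
\[
k_{\theta,j}=k_0+\Big\lceil\frac{2\log j}{|\log(\lambda_\theta\bar\lambda_\theta)|}\Big\rceil,
\qquad a_\theta=\frac{2\log\lambda_\theta}{\log(\lambda_\theta\bar\lambda_\theta)}\in(0,1).
\]
Then
\[
\lambda_\theta^{k_{\theta,j}}\geq\lambda_\theta^{k_0+1}j^{-a_\theta}\qquad\text{and}\qquad\bar\lambda_\theta^{k_{\theta,j}}\leq\bar\lambda_\theta^{k_0}j^{-(2-a_\theta)}.
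\]
Since $2-a_\theta>1$, we can fix $k_0\geq1$ such that $\sum_\theta\sum_j\bar\lambda_\theta^{k_{\theta,j}}\leq1/4$.

The plan follows a fixed schedule of rounds $j=1,2,\dots$.
Round $j$ runs $\Test(\theta,k_{\theta,j})$ for each $\theta$ in $\Lambda\setminus\{\omega\}$, and then follows $\sigma_\omega$ for $j$ steps.
At the end of the first test that matches, the memory takes the value $3$. It keeps this value forever, and the plan then follows $\sigma_\nu$.
Let $\tau$ be the first time $t$ such that $Z_t=3$.

Let $\theta\in\Lambda\setminus\{\omega\}$.
By~\eqref{eq:test}, the $\PP_\theta$-probability of no match in the first $j$ rounds is at most $\prod_{i\leq j}(1-ci^{-a_\theta})\leq\exp(-cj^{1-a_\theta})$.
Round $j$ lasts at most $Cj$ steps, so $\E_\theta\tau\leq C$.
Rewards are nonnegative, so Lemma~\ref{lem:stationary} applied at time $\tau$ gives $S_\theta(n)\geq-\E_\theta\tau-C\geq-C$.

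In model $\omega$, the choice of $k_0$ and~\eqref{eq:test} give $\PP_\omega(\tau=\infty)\geq3/4$.
At most $\sqrt{2n}+1$ rounds begin before time $n$, so at most $C\sqrt n\log(n+1)$ of the first $n$ steps belong to a test.
At all the other steps before $\tau$, the control attains the maximum in~\eqref{eq:acoe}.
Summing~\eqref{eq:acoe} up to the bounded stopping time $n\wedge\tau$ gives
\[
\E_\omega\sum_{t<n\wedge\tau}r_\omega(X_t,U_t)\geq g_\omega\E_\omega[n\wedge\tau]-C\sqrt n\log(n+1)-C.
\]
By Lemma~\ref{lem:stationary}, the remaining steps earn at least $\nu(r_\omega)\E_\omega[n-n\wedge\tau]-C$. Hence
\[
S_\omega(n)\geq\tfrac34nd-C\sqrt n\log(n+1)-C.
\]
The number $d$ belongs to a finite set of positive numbers determined by the instance. So $nd/4-C\sqrt n\log(n+1)$ is bounded below by a constant, which proves (i).

(ii) Let $k=\lceil\log\varepsilon/\log\bar\lambda_\omega\rceil$. Then $\bar\lambda_\omega^k\leq\varepsilon$, $\lambda_\omega^k\geq\lambda_\omega\varepsilon^{\alpha_0}$ and $\ell_k\leq C\log(2/\varepsilon)$.
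The plan runs $\Test(\omega,k)$ once and then freezes its memory. It follows $\sigma_\omega$ if the test has matched, and $\sigma_\nu$ otherwise.
By Lemma~\ref{lem:stationary},
\[
S_\omega(n)\geq nd\,\PP_\omega(\text{match})-\ell_k-C\qquad\text{and}\qquad S_\theta(n)\geq-n\,\PP_\theta(\text{match})-\ell_k-C.
\]
We conclude with~\eqref{eq:test}.
\end{proof}

The proof of Theorem~\ref{theo:main} needs three lemmas.
Let $\F_t$ be the history up to $X_t$ and $U_t$ included. We define
\[
\Lambda_t=\{\theta: b_s(\theta)>H^{-3}\text{ for all }s\leq t\},\qquad e_t=1-b_t(\Lambda_t),
\]
and, when $\Lambda_t\neq\emptyset$, we let $\beta_t$ be $b_t$ conditioned on $\Lambda_t$.
Step $t$ is \emph{informative} if two models of $\Lambda_t$ disagree at $(X_t,U_t)$. It is \emph{regular} if it is not informative and $e_t\leq H^{-2}$.
These notions only serve the analysis, and the policy does not use them.

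\begin{lem}\label{lem:regular}
Under any policy, $\PP(e_t>H^{-2})\leq K/H$ for every $t$, and the expected total number of informative steps is at most $C\log H$.
\end{lem}

\begin{proof}
Let $\tau_\theta$ be the first time $s$ such that $b_s(\theta)\leq H^{-3}$. Then
$\PP(\vartheta=\theta,\tau_\theta\leq t)=\E[b_{\tau_\theta}(\theta)\mathbf1_{\tau_\theta\leq t}]\leq H^{-3}$.
Hence $\E e_t=\PP(\vartheta\notin\Lambda_t)\leq KH^{-3}$, and Markov's inequality gives the first claim.

Choose $\rho$ in $(0,1)$ such that $\sum_{x'}\sqrt{p_\theta(x'|x,u)p_{\theta'}(x'|x,u)}\leq\rho$ whenever $\theta$ and $\theta'$ disagree at $(x,u)$.
Fix $\theta\neq\theta'$ with $b_0(\theta)>0$, and let $n_t$ be the number of times $s<t$ at which these two models disagree at $(X_s,U_s)$.
By Bayes' rule,
\[
M_t=\rho^{-n_t}\sqrt{b_t(\theta')/b_t(\theta)}
\]
is a nonnegative supermartingale under $\PP_\theta$.
Let $Y_{\theta\theta'}$ be the number of times $t$ at which they disagree and $\theta'\in\Lambda_t$.
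If $Y_{\theta\theta'}>k$, then $M_t\geq\rho^{-k}H^{-3/2}$ for some $t$. The maximal inequality gives
\[
b_0(\theta)\,\PP_\theta(Y_{\theta\theta'}>k)\leq\min\big(1,\rho^kH^{3/2}\big).
\]
Summing over $k$, we obtain $b_0(\theta)\E_\theta Y_{\theta\theta'}\leq C\log H$.
At an informative step, some model of $\Lambda_t$ disagrees with $\vartheta$. Summing over $\theta$ and $\theta'$ proves the second claim.
\end{proof}

\begin{lem}\label{lem:step}
At a regular step $t$ of $\SMF_m(T)$, the triple $(\beta,x,u)=(\beta_t,X_t,U_t)$ satisfies
\[
V^T(\beta,x)\leq r_\beta(x,u)+\gamma\sum_{x'}p_\beta(x'|x,u)V^{T-1}(\beta,x')+2/H.
\]
\end{lem}

\begin{proof}
For every plan, $|J^T_{b_t}-J^T_\beta|\leq He_t\leq1/H$.
Hence the plan $\delta$ selected at time $t$ satisfies $V^T(\beta,x)\leq J^T_\beta(\delta,x)+2/H$.
Let $(u,z)=\delta_0(x,1)$, and let $\delta'$ be the plan defined by $\delta'_0(x',\cdot)=\delta_1(x',z)$ and $\delta'_s=\delta_{s+1}$ for $s\geq1$. Then
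\[
J^T_\theta(\delta,x)=r_\theta(x,u)+\gamma\sum_{x'}p_\theta(x'|x,u)J^{T-1}_\theta(\delta',x').
\]
On the support of $\beta$, we have $p_\theta(\cdot|x,u)=p_\beta(\cdot|x,u)$.
It remains to average over $\theta$ and to use $J^{T-1}_\beta(\delta',x')\leq V^{T-1}(\beta,x')$.
\end{proof}

Set $\varepsilon=2/H+D\gamma^T$. Let $\kappa=1$ if $m\geq3$, and fix $\kappa$ in $(0,1-\alpha_0)$ if $m=2$.
For a belief $\beta$, let $W(\beta)$ be the set of pairs $(x,u)$ at which all the models in the support of $\beta$ agree and
\begin{equation}\label{eq:W}
V^T(\beta,x)\leq r_\beta(x,u)+\gamma\sum_{x'}p_\beta(x'|x,u)V^T(\beta,x')+\varepsilon.
\end{equation}
By Lemma~\ref{lem:step} and~\eqref{eq:horizon}, $(X_t,U_t)$ belongs to $W(\beta_t)$ at every regular step.

\begin{lem}\label{lem:potential}
Let $m\geq2$. For every belief $\beta$, there is $\varphi_\beta\colon\X\to[-C,C]$ such that
\[
g_\beta-r_\beta(x,u)\leq C\varepsilon^\kappa+\varphi_\beta(x)-p_\beta\varphi_\beta(x,u)\qquad\text{for all }(x,u)\in W(\beta).
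\]
The constant does not depend on $\beta$.
\end{lem}

\begin{proof}
If $\varepsilon\geq1$, take $\varphi_\beta=0$. Suppose that $\varepsilon<1$, and let $\Lambda$ be the support of $\beta$.
The stationary measures supported on $W(\beta)$ are the same for all $\theta$ in $\Lambda$.
They form a possibly empty face $F$ of the polytope of each of these models.
A vertex $\nu$ of $F$ therefore belongs to $\bigcap_{\theta\in\Lambda}\cN_\theta$.
Integrating~\eqref{eq:W} against $\nu$ gives $(1-\gamma)\sum_x\nu(x)V^T(\beta,x)\leq\nu(r_\beta)+\varepsilon$. By~\eqref{eq:horizon}, some state $x$ then satisfies
\begin{equation}\label{eq:stuck}
V^\infty(\beta,x)\leq H\nu(r_\beta)+H\varepsilon.
\end{equation}

Let $\omega\in\Lambda$ and $q_\omega=\beta(\omega)(g_\omega-\nu(r_\omega))$.
Proposition~\ref{prop:challenge} and Abel summation give
\[
V^\infty(\beta,x)-H\nu(r_\beta)\geq
\begin{cases}
Hq_\omega/2-C&\text{if }m\geq3,\\
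cH\varepsilon^{\alpha_0}q_\omega-H\varepsilon-C\log(2/\varepsilon)&\text{if }m=2.
\end{cases}
\]
We compare with~\eqref{eq:stuck} and use $1/H\leq\varepsilon$. This gives $q_\omega\leq C\varepsilon$ if $m\geq3$, and $q_\omega\leq C\varepsilon^{1-\alpha_0}\log(2/\varepsilon)\leq C\varepsilon^\kappa$ if $m=2$.
Summing over $\omega$, we obtain
\begin{equation}\label{eq:face}
g_\beta-\nu(r_\beta)\leq\xi:=\min(1,C\varepsilon^\kappa).
\end{equation}
By convexity, \eqref{eq:face} holds for every $\nu$ in $F$.

Consider now the linear system in $\varphi$
\[
\varphi(x)-p_\beta\varphi(x,u)\geq g_\beta-r_\beta(x,u)-\xi\qquad\text{for all }(x,u)\in W(\beta),
\]
which we write $A\varphi\geq f$.
The nonzero vectors $y\geq0$ such that $y^\top A=0$ are the positive multiples of the elements of $F$, and they satisfy $y^\top f\leq0$ by~\eqref{eq:face}.
By Farkas' lemma, the system has a solution.
A nonempty polyhedron $\{A\varphi\geq f\}$ has a minimal face of the form $\{A'\varphi=f'\}$, where $(A',f')$ is a subsystem \citep[Chapter 8]{Schrijver1986}.
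Let $\varphi_\beta$ be the image of $f'$ by the pseudo-inverse of $A'$, which lies in that face.
Every row of $A$ is determined by a triple $(\theta,x,u)$, so $A'$ ranges over a finite set that depends only on the instance.
Since $\|f\|_\infty\leq2$, we have $\|\varphi_\beta\|_\infty\leq C$.
\end{proof}

\Main*

\begin{proof}
Let $\Phi_t=\varphi_{\beta_t}(X_t)$, with $\Phi_t=0$ if $\Lambda_t=\emptyset$.
Given $\F_t$, the expectation of $g_\vartheta-r_\vartheta(X_t,U_t)$ is $g_{b_t}-r_{b_t}(X_t,U_t)$, and $X_{t+1}$ has law $p_{b_t}(\cdot|X_t,U_t)$.

Suppose that step $t$ is regular. Then $b_t$ is within $H^{-2}$ of $\beta_t$ in total variation.
All the models of $\Lambda_t$ give the same likelihood to $X_{t+1}$, so $\beta_{t+1}=\beta_t$ unless $\Lambda_{t+1}\neq\Lambda_t$.
Lemma~\ref{lem:potential} then gives
\[
g_{b_t}-r_{b_t}(X_t,U_t)\leq C\varepsilon^\kappa+\E[\Phi_t-\Phi_{t+1}\,|\,\F_t]+CH^{-2}+C\,\PP(\Lambda_{t+1}\neq\Lambda_t\,|\,\F_t).
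\]
At any other step, the left-hand side is at most $\E[\Phi_t-\Phi_{t+1}\,|\,\F_t]+C$.

We take expectations and sum over $t<n$.
The terms in $\Phi$ telescope, and the nonincreasing sequence $(\Lambda_t)$ changes at most $K$ times.
By Lemma~\ref{lem:regular}, the expected number of steps $t<n$ that are not regular is at most $C\log H+nK/H$.
Since $1/H\leq\varepsilon^\kappa$, we obtain
\begin{equation}\label{eq:nstep}
\E\sum_{t<n}\big(g_\vartheta-r_\vartheta(X_t,U_t)\big)\leq C\log H+Cn\varepsilon^\kappa\qquad\text{for all }n.
\end{equation}
Abel summation and~\eqref{eq:span} give $R_m^T\leq C\log H+CH\varepsilon^\kappa$.
This is (i) when $\kappa=1$. It implies (ii) because $\log H\leq CH^{1-\kappa}$ when $\kappa<1$.
Finally, $T\geq H\log H$ implies $\gamma^T\leq1/H$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:short}]
The left-hand side of~\eqref{eq:nstep} is undiscounted, so this inequality applies with the discount factor $\gamma'=1-(\log T)/T$ of the lookahead.
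We have $1/(1-\gamma')=T/\log T\geq2$ and $\gamma'^T\leq1/T$. The right-hand side of~\eqref{eq:nstep} is therefore at most $C(1+n/T)\log T$.
We conclude by Abel summation with the weights $\gamma^t$ and by~\eqref{eq:span}.
\end{proof}

\subsection{Proofs of Sections~\ref{sec:bandits} and~\ref{sec:tight}}

In a bandit, $g_\theta=\max_ur_\theta(u)$, $v_\theta=Hg_\theta$ and $\Delta_\theta(u)=g_\theta-r_\theta(u)$.
The regret of any policy is $\E\sum_t\gamma^t\Delta_{b_t}(U_t)$.
The function $V^T$ does not depend on $x$, and we write
\[
L^T(\beta)=v_\beta-V^T(\beta)=\min_\delta\sum_\theta\beta(\theta)\,\E_\theta\sum_{t=0}^T\gamma^t\Delta_\theta(U_t),\qquad N=\sum_{t<T}\gamma^t=H(1-\gamma^T).
\]
We have $1\leq N\leq\min(T,H)$ and $1/N=1/H+\gamma^T/N\leq1/H+1/T$. Hence $N$ is within a factor $2$ of $\min(T,H)$.

\Bandit*

\begin{proof}
Consider a regular step, and let $(\Lambda,\beta,u)=(\Lambda_t,\beta_t,U_t)$.
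Lemma~\ref{lem:step} reads $L^T(\beta)\geq\Delta_\beta(u)+\gamma L^{T-1}(\beta)-2/H$.
Extending an optimal plan of horizon $T-1$ by a pull of $u$ gives $L^T(\beta)\leq L^{T-1}(\beta)+\gamma^T\Delta_\beta(u)$.
Together, these inequalities yield, for any bandit and any $m$,
\begin{equation}\label{eq:banditstep}
L^{T-1}(\beta)\geq N\Delta_\beta(u)-2.
\end{equation}

Let $\nu(x,u)=p_\beta(x|u)$. For each $\theta$ in $\Lambda$, this is the only stationary measure supported on $\X\times\{u\}$, so it belongs to $\cN_\theta$. It satisfies $\nu(r_\theta)=r_\theta(u)$.
Suppose that $m\geq3$, and let $\omega\in\Lambda$.
Proposition~\ref{prop:challenge}(i) and Abel summation with the weights $\gamma^t\mathbf1_{t<T}$ give
\begin{equation}\label{eq:banditchallenge}
L^{T-1}(\beta)\leq N\Delta_\beta(u)-N\beta(\omega)\Delta_\omega(u)/2+C.
\end{equation}
With~\eqref{eq:banditstep}, we get $\beta(\omega)\Delta_\omega(u)\leq C/N$ for all $\omega$ in $\Lambda$.
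Hence $\Delta_{b_t}(U_t)\leq C/N+H^{-2}$ at every regular step.
By Lemma~\ref{lem:regular}, the other steps contribute at most $K+C\log H$ to the regret.
Thus $R_m^T\leq C(\log H+H/N)$, which is the claim.

Suppose now that the last arm is shown and that $|\U|\geq3$. It suffices to prove~\eqref{eq:banditchallenge} with a $1$-plan.
If $\Delta_\omega(u)=0$, always pulling $u$ works. Otherwise, let $\sigma_\omega$ pull a fixed best arm of $\omega$, which differs from $u$.
For each $\theta$ in $\Lambda\setminus\{\omega\}$, choose an arm $u_\theta$, an observation $x_\theta$ and numbers $0<\bar\lambda_\theta<\lambda_\theta<1$ such that
\[
p_\omega(x_\theta|u_\theta)\leq\bar\lambda_\theta<\lambda_\theta\leq p_\theta(x_\theta|u_\theta).
\]
We have $u_\theta\neq u$, because $\theta$ and $\omega$ agree at $u$. Choose also an arm $\bar u_\theta\notin\{u,u_\theta\}$.

We replace $\Test(\theta,k)$ by the following test on the window $s,\dots,s+k-1$.
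At time $s$, pull $u_\theta$. At each later time $t$ of the window, pull $u_\theta$ if $X_t=x_\theta$, and $\bar u_\theta$ otherwise.
The test matches if $X_{s+k}=x_\theta$.
The arm $\bar u_\theta$ never produces $x_\theta$, so a match means that all $k$ observations were equal to $x_\theta$.
It has probability at least $\lambda_\theta^k$ in model $\theta$, and at most $\bar\lambda_\theta^k$ in model $\omega$.

The plan follows the schedule of Proposition~\ref{prop:challenge}(i) with these tests, subject to two overriding rules.
It pulls $u$ at time $s+k$ if the test that has just ended matches. It also pulls $u$ at any time $t\geq1$ such that $\mathrm{arm}(X_t)=u$.
Every decision depends only on $(t,X_t)$, so this is a $1$-plan.
No scheduled arm is equal to $u$, so the plan pulls $u$ exactly from the first match on.
The analysis of Proposition~\ref{prop:challenge}(i) only used the two bounds on the match probabilities and the fact that a test lasts $O(k)$ steps. It applies unchanged and gives~\eqref{eq:banditchallenge}.
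\end{proof}

\Tight*

\begin{proof}
Let $q_t=b_t(1)$ and $d=1/2-p$. The risky arm has gap $d$ in model $0$, the safe arm has gap $d$ in model $1$, and the third arm has gap at least $d$ in both.
Hence $\Delta_{b_t}(U_t)\geq dq_t(1-q_t)$.
Since $\E[q_t(1-q_t)]=\E_0[q_t]/2$, the regret $R$ of any policy satisfies
\begin{equation}\label{eq:lower}
R\geq\frac d2\sum_{t}\gamma^t\,\E_0[q_t].
\end{equation}
A risky pull multiplies $q_t$ by at least $p$, and the other arms leave it unchanged.
So if a policy pulls the risky arm only when $q_t\geq\underline q$, where $\underline q\leq1/4$, then $q_t\geq p\underline q$ for all $t$ and
\begin{equation}\label{eq:threshold}
R\geq cH\underline q.
\end{equation}

\emph{Claim (i).}
Let $M$ be the number of risky pulls at times $t\leq H$. For these times, $\gamma^t\geq1/4$ and $q_t\geq p^M/2$.
Hence $R\geq c\,\E_0M$, and~\eqref{eq:lower} with Jensen's inequality gives $R\geq cHp^{\E_0M}$.
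If $p^{\E_0M}\geq H^{-1/2}$, the second bound is at least $c\sqrt H$. Otherwise, the first is at least $c\log H$.

\emph{Lower bounds of the table.}
Suppose that $\SMF_m(T)$ pulls the risky arm at a belief $q\leq1/4$.
Let $a^\theta_t$ be the probability, in model $\theta$, that the selected plan pulls this arm at its step $t$.
The tail reward does not depend on the plan, and this plan is at least as good as always pulling the safe arm. Therefore
\[
\sum_{t=0}^T\gamma^t\big(qa_t^1-(1-q)a_t^0\big)\geq0.
\]
The term $t=0$ equals $2q-1\leq-1/2$, and the other weights sum to at most $N$. So some $t\geq1$ satisfies
\begin{equation}\label{eq:star}
qa_t^1-\frac{a_t^0}{2}\geq\frac1{2N}.
\end{equation}
In all cases, this gives $q\geq1/(2N)$. Then~\eqref{eq:threshold} with $\underline q=1/(4N)$, together with claim (i), proves the lower bounds of the third and fifth rows.

For $m=1$ on $I_p$, inequality~\eqref{eq:star} shows that $\delta_t$ pulls the risky arm after at least one of the two outcomes.
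Hence $a_t^0\geq p$ and $q\geq p/2$. By~\eqref{eq:threshold}, this proves the lower bound of the first row.

For $m=2$ on $I_p$, we claim that every event $E$ determined by $(X_t,Z_t)$, with $t\geq1$, satisfies
\begin{equation}\label{eq:invariant}
\PP_1(E)\leq\big(\PP_0(E)/p\big)^\alpha.
\end{equation}
We argue by induction on $t$.
The events $\{Z_t=z\}$ satisfy~\eqref{eq:invariant}: for $t=1$ because $Z_1$ is deterministic, and for $t>1$ because they are determined by $(X_{t-1},Z_{t-1})$.
The event $E$ is a union of cells $\{X_t=x,Z_t=z\}$. In both models, each outcome $x$ has conditional probability in $[p,1-p]$ given $Z_t$.
If $E$ contains a cell for each of the two values of $z$, then $\PP_0(E)\geq p$ and~\eqref{eq:invariant} holds.
Otherwise, $E$ is empty, equal to some $\{Z_t=z\}$, or a single cell. In the last case, since $1-p=p^\alpha$,
\[
\PP_1(E)\leq p^\alpha\,\PP_1(Z_t=z)\leq\PP_0(Z_t=z)^\alpha\leq\big(\PP_0(E)/p\big)^\alpha.
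\]
This proves the claim, and in particular $a_t^1\leq(a_t^0/p)^\alpha$.
By~\eqref{eq:star}, $a_t^0\leq2qa_t^1$ and $a_t^1\geq1/(2Nq)$. Therefore
\[
(2Nq)^{\alpha-1}\leq(a_t^1)^{1-\alpha}\leq(2q/p)^\alpha,
\]
which gives $q\geq p^\alpha N^{\alpha-1}/2\geq N^{\alpha-1}/4$.
Now~\eqref{eq:threshold} proves the lower bound of the second row.
A $1$-plan of $I'_p$ is a $2$-plan of $I_p$ whose memory is the last arm, so the same bound holds for the fourth row.

\emph{Upper bounds of the table.}
The regret never exceeds $H$, which settles the first row. The third and fifth rows follow from Theorem~\ref{theo:bandit}.
For the second and fourth rows, consider a regular step with conditioned belief $\beta$ and arm $u$.
If $\Lambda_t$ is a singleton, then $L^{T-1}(\beta)=0$, and~\eqref{eq:banditstep} gives $\Delta_\beta(u)\leq2/N$.
Otherwise, $u$ is the safe arm and $\Delta_\beta(u)=dq$, where $q=\beta(1)$.
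Choose $k\geq1$ such that $p/N\leq p^k\leq1/N$.
Consider the plan that pulls the risky arm, and switches to the safe arm for good if one of its first $k$ pulls fails.
It is a $1$-plan of $I'_p$ and a $2$-plan of $I_p$. It has $a_t^1\geq p^{\alpha k}$ and $a_t^0\leq p^t+p^k$, so that
\[
L^{T-1}(\beta)\leq Ndq-d\big(Nqp^{\alpha k}-Np^k-2\big).
\]
With~\eqref{eq:banditstep}, we get $Nqp^{\alpha k}\leq3+2/d$, and hence $\Delta_\beta(u)\leq CN^{\alpha-1}$.
By Lemma~\ref{lem:regular}, the regret is at most $C(\log H+HN^{\alpha-1})$. The first term is absorbed because $HN^{\alpha-1}\geq H^\alpha$.

\emph{Claim (ii).}
If a $1$-plan starts with the third arm, then its next arm is deterministic.
Starting with the safe arm instead, and then pulling that same next arm whatever the outcome, increases the objective by $1/2$. So the plan is not optimal.

\emph{Claim (iii).}
Let $v^*(q)$ and $Q^*(q,u)$ be the optimal value and Q-function of Problem~\eqref{pb:main}.
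The loss of a policy with respect to the optimum is $\E\sum_t\gamma^t\big(v^*(q_t)-Q^*(q_t,U_t)\big)$.
Note that $Q^*(q,\text{safe})=1/2+\gamma v^*(q)$.

Suppose that $\SMF_m(\infty)$ pulls the risky arm at $q$. Then $Q^*(q,\text{risky})\geq V^\infty(q)\geq H/2$.
If the safe arm is optimal at $q$, then $v^*(q)=H/2$. So the risky arm is optimal in any case, and this step loses nothing.

Suppose that it pulls the safe arm. As in Lemma~\ref{lem:step}, but without conditioning the belief, $V^\infty(q)\leq1/2+\gamma V^\infty(q)$. Hence $V^\infty(q)\leq H/2$.
Proposition~\ref{prop:challenge}(i) gives $V^\infty(q)\geq H/2+Hdq/2-C$, so $q\leq C/H$.
This step loses $(1-\gamma)(v^*(q)-H/2)\leq dq\leq C/H$. Summing over $t$ proves the claim.
\end{proof}

\Limits*

\begin{proof}
(i) Take $K=6m$, $\Theta=\U=[K]$ and a uniform prior. The observation is the last outcome, success or failure.
Arm $u$ succeeds with probability $2/3$ if $u=\theta$ and $1/3$ otherwise, and its reward is this probability.
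At time $t$, an $m$-plan chooses within a fixed set of at most $2m$ arms, so $\PP(U_t=\vartheta)\leq2m/K=1/3$.
Its value is at most $4H/9$, whereas $v_\theta=2H/3$.

(ii) Add an absorbing state with reward $1/2$ and an initial state with reward $0$.
From the initial state, control $1$ leads to the absorbing state, and the other controls lead to a fixed state of the bandit.
By (i), a plan that enters the bandit has value at most $4\gamma H/9$. So $\SMF_m(\infty)$ chooses the absorbing state and earns $\gamma H/2$.
By Theorem~\ref{theo:bandit}, entering the bandit and following $\SMF_3(\infty)$ there earns at least $2\gamma H/3-O(\log H)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Agrawal et~al.(1989)]{Agrawal1989}
R.~Agrawal, D.~Teneketzis, and V.~Anantharam.
Asymptotically efficient adaptive allocation schemes for controlled Markov chains: finite parameter space.
\emph{IEEE Transactions on Automatic Control}, 34(12):1249--1259, 1989.

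\bibitem[Bertsekas(2005)]{Bertsekas2005}
D.~P. Bertsekas.
\emph{Dynamic Programming and Optimal Control}, volume~I. Athena Scientific, third edition, 2005.

\bibitem[Borkar and Varaiya(1979)]{Borkar1979}
V.~Borkar and P.~Varaiya.
Adaptive control of Markov chains, I: Finite parameter set.
\emph{IEEE Transactions on Automatic Control}, 24(6):953--957, 1979.

\bibitem[Bovy et~al.(2026)]{Bovy2026}
E.~M. Bovy, C.~Probine, M.~Suilen, U.~Topcu, and N.~Jansen.
On the complexity gap between POMDPs and multi-environment POMDPs.
arXiv:2610.15010, 2026.

\bibitem[Cohen and Parmentier(2022)]{Cohen2022}
V.~Cohen and A.~Parmentier.
Future memories are not needed for large classes of POMDPs.
arXiv preprint, May 2022.

\bibitem[Cover(1968)]{Cover1968}
T.~M. Cover.
A note on the two-armed bandit problem with finite memory.
\emph{Information and Control}, 12:371--377, 1968.

\bibitem[Cover(1969)]{Cover1969}
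T.~M. Cover.
Hypothesis testing with finite statistics.
\emph{Annals of Mathematical Statistics}, 40(3):828--835, 1969.

\bibitem[Graves and Lai(1997)]{Graves1997}
T.~L. Graves and T.~L. Lai.
Asymptotically efficient adaptive choice of control laws in controlled Markov chains.
\emph{SIAM Journal on Control and Optimization}, 35(3):715--743, 1997.

\bibitem[Kearns and Singh(2002)]{Kearns2002}
M.~Kearns and S.~Singh.
Near-optimal reinforcement learning in polynomial time.
\emph{Machine Learning}, 49:209--232, 2002.

\bibitem[Koplowitz(1975)]{Koplowitz1975}
J.~Koplowitz.
Necessary and sufficient memory size for $m$-hypothesis testing.
\emph{IEEE Transactions on Information Theory}, 21(1):44--46, 1975.

\bibitem[Kutay et~al.(2026)]{Kutay2026}
E.~Kutay, A.~Eryilmaz, and N.~Shroff.
Finite-memory control of POMDPs: Fundamental limits and efficient design.
arXiv:2611.03414, 2026.

\bibitem[Lai and Robbins(1985)]{Lai1985}
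T.~L. Lai and H.~Robbins.
Asymptotically efficient adaptive allocation rules.
\emph{Advances in Applied Mathematics}, 6(1):4--22, 1985.

\bibitem[Peshkin et~al.(1999)]{Peshkin1999}
L.~Peshkin, N.~Meuleau, and L.~P. Kaelbling.
Learning policies with external memory.
In \emph{International Conference on Machine Learning}, 1999.

\bibitem[Puterman(1994)]{Puterman1994}
M.~L. Puterman.
\emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.

\bibitem[Schrijver(1986)]{Schrijver1986}
A.~Schrijver.
\emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem[Steimle et~al.(2021)]{Steimle2021}
L.~N. Steimle, D.~L. Kaufman, and B.~T. Denton.
Multi-model Markov decision processes.
\emph{IISE Transactions}, 53(10):1124--1139, 2021.

\bibitem[Su and Petrik(2023)]{Su2023}
X.~Su and M.~Petrik.
Solving multi-model MDPs by coordinate ascent and dynamic programming.
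In \emph{Uncertainty in Artificial Intelligence}, 2023. arXiv:2407.06329.

\end{thebibliography}

\end{document}
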